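\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{informal}{Informal statement}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Wopt}{\mathcal{W}^\star}
\newcommand{\PD}{\mathbf{S}^m_{\succ0}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SM}{SM}

\title{Similarity Matching Networks:\\
An Elementary Proof of Convergence Over Multiple Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity matching networks learn the principal subspace of their input through local Hebbian and anti-Hebbian rules. Centorrino, Bullo and Russo analyzed such a network one time scale at a time. Assuming two conjectures, they showed that its slow, non-convex dynamics converge to a global minimizer from almost every initial condition. We give a short, self-contained proof of their result that assumes neither conjecture and establishes both. The main observation is that the slow cost and the squared norm of its gradient are weighted sums, with the same weights, of their scalar counterparts. Factoring one cubic polynomial then leads to exponential convergence of every trajectory. The proof uses linear algebra, basic facts on differential equations and Fubini's theorem. It needs no invariance principle, no stable manifold theorem and no gap in the spectrum of the input covariance.
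\end{abstract}

\section{Introduction}

Projection onto the principal subspace is a basic form of dimensionality reduction, and it has long been asked how a neural circuit could learn it with local synaptic rules~\cite{Oja}. Similarity matching offers an answer~\cite{PHC,PSC}. One asks that inner products of outputs reproduce inner products of inputs, and rewrites this objective as a min-max problem whose auxiliary variables are synaptic weights. Pehlevan, Sengupta and Chklovskii~\cite{PSC} found the equilibria of the resulting dynamics and determined their linear stability.

Centorrino, Bullo and Russo~\cite{CBR} studied global convergence when neural activities, lateral synapses and feedforward synapses evolve on three separated time scales. The first two levels are strongly convex and strongly concave, respectively. The difficulty lies in the third, for which they obtain convergence to a global minimizer from almost every initial condition~\cite[Theorem~3]{CBR}. Their proof combines a computation of the stationary points by singular value decomposition, coercivity, LaSalle's principle, a symmetry argument that selects a limit point, and a cited theorem on the avoidance of saddles. Theorems of the last kind are usually derived from the center-stable manifold theorem~\cite{LSJR,PP}. The proof also assumes two conjectures: that the feedforward weights keep full rank, and that the stationary points other than the principal ones, which are the global minimizers, are strict saddles or maxima.

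We know of no other proof of this theorem. The closest later work is by Lipshutz and Lipshutz~\cite{LL}, who treat a different regime, in which both kinds of synapses share one time scale. Under a spectral gap assumption they prove almost everywhere convergence to the set of optimal equilibria, again through LaSalle's principle and a cited theorem on unstable equilibria.

In this paper we prove the main results of~\cite{CBR} from first principles. Our contributions are the following.
\begin{enumerate}
\item We reduce convergence at the slow level to the scalar case. The reduction shows that every trajectory converges exponentially to a single point, even though the stationary points need not be isolated. It replaces LaSalle's principle and the symmetry argument, and it also yields the global minimizers.
\item We prove the two conjectures, each in a few lines. The first follows by differentiating $WW^\top$, and the second by writing down one eigenvector of the Hessian. Saddles are then excluded by a single differential inequality.
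\item We include brief proofs for the two faster levels and for the optimality of the output, so that no result of~\cite{CBR} is taken for granted.
\end{enumerate}

Several ingredients have precedents. The slow cost appears in~\cite[Section~5]{PSC}. The form of the equilibria and their unstable directions are known for the coupled synaptic dynamics (\cite[Theorem~1]{PSC}, \cite[Lemma~1]{LL}), and Lemma~\ref{lem:stationary} adapts them to the slow flow. The matrix $WW^\top-M^2$, which appears in the proof of Lemma~\ref{lem:trap}, is central to~\cite{LL}. Deducing convergence from a gradient inequality is the method of Polyak~\cite{Polyak} and {\L}ojasiewicz~\cite{Loj}. Liu, Wu and So~\cite{LWS} obtained such an inequality, by way of error bounds, for quadratic problems with orthogonality constraints. Lemma~\ref{lem:saddle} is a known fact. We prove it with the classical cone estimate behind the Hadamard--Perron theorem~\cite[Section~6.2]{KH} and the covering argument of~\cite{PP}. What we believe to be new is the reduction to the scalar case in Lemma~\ref{lem:gradient} and the unconditional proof built on it.

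Sections~\ref{sec:prelim}--\ref{sec:network} fix notation, recall the problem and the network, and work out the scalar case. Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{apx:proofs}. The whole argument for the slow level is in Appendices~\ref{apx:trap}--\ref{apx:saddle}.

\section{Mathematical Preliminaries}\label{sec:prelim}

Vectors and matrices carry the Euclidean (Frobenius) inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We fix $1\le m\le n$. We write $\mathcal O_m$ for the orthogonal and $\PD$ for the symmetric positive definite $m\times m$ matrices, and $\mcR$ for the open set of $m\times n$ matrices of rank $m$. ``Null'' and ``almost every'' refer to Lebesgue measure.

The matrix cube root is continuous on positive semidefinite matrices. It is smooth on $\PD$ by the inverse function theorem: in an eigenbasis of $M$, with eigenvalues $\mu_i$, the derivative of $M\mapsto M^3$ multiplies entry $(i,j)$ by $\mu_i^2+\mu_i\mu_j+\mu_j^2>0$.

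\subsection{Gradient Flows and Strict Saddles}

A function $f$ is \emph{$\nu$-strongly convex} if $f-\frac\nu2\|\cdot\|^2$ is convex, and \emph{$\nu$-strongly concave} if $-f$ is $\nu$-strongly convex. A system is \emph{contracting with rate $\nu$} if its solutions exist for all $t\ge0$ and any two of them satisfy $\|x(t)-y(t)\|\le\e^{-\nu t}\|x(0)-y(0)\|$. A \emph{strict saddle} of $f$ is a stationary point at which the Hessian has a negative eigenvalue. Such a point may be a local maximum.

\begin{lem}[Avoidance of strict saddles]\label{lem:saddle}
Let $f$ be smooth on an open set $\Omega\subseteq\R^d$, and suppose that all solutions of $\dot x=-\nabla f(x)$ exist in $\Omega$ for all $t\ge0$. Then the initial conditions whose trajectories converge to a strict saddle form a null set.
\end{lem}

\section{Similarity Matching}\label{sec:sm}

Let the columns of $X\in\R^{n\times T}$ be the input samples and let $C=XX^\top/T$. Except in Theorem~\ref{thm:first}, we assume as in~\cite{CBR} that $C\succ0$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ may repeat. The \emph{similarity matching problem} is to minimize
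\[
\SM(Y)=\frac1{T^2}\|X^\top X-Y^\top Y\|^2
\]
over outputs $Y\in\R^{m\times T}$. Following~\cite{PSC}, introduce feedforward weights $W\in\R^{m\times n}$, lateral weights $M\in\PD$ and the cost
\[
S(W,M,Y)=2\|W\|^2-\|M\|^2+\frac2T\langle MY,Y\rangle-\frac4T\langle WX,Y\rangle .
\]
Completing the squares in $W$ and $M$ relates the two costs:
\begin{equation}\label{eq:squares}
S(W,M,Y)=\SM(Y)-\|C\|^2+2\bigl\|W-\tfrac1TYX^\top\bigr\|^2-\bigl\|M-\tfrac1TYY^\top\bigr\|^2 .
\end{equation}
The \emph{embedded problem} is
\begin{equation}\label{eq:embedded}
\min_{W\in\R^{m\times n}}\ \sup_{M\in\PD}\ \min_{Y\in\R^{m\times T}}S(W,M,Y).
\end{equation}

\section{The Network over Multiple Time Scales}\label{sec:network}

The network of~\cite{CBR} descends $S$ in $Y$ and $W$ and ascends it in $M$:
\begin{equation}\label{eq:network}
\varepsilon_1\varepsilon_2\dot Y=\frac4T(WX-MY),\qquad
\varepsilon_2\dot M=-2M+\frac2TYY^\top,\qquad
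\dot W=-4W+\frac4TYX^\top .
\end{equation}
As in~\cite{CBR}, convergence is understood level by level, that is, in the limit $\varepsilon_1,\varepsilon_2\to0$. Each variable evolves in its own time scale, with the slower variables frozen and the faster ones at equilibrium. The convergence theorems, here as there, concern these three reduced flows and not the coupled system at fixed positive $\varepsilon_1,\varepsilon_2$.

\subsection{The Core Idea in the Scalar Case}

Let $m=n=1$, $C=\lambda$ and $W=w\ne0$. Eliminating $Y$ and $M$ gives the lateral weight $\mu=(\lambda w^2)^{1/3}$ and the slow cost $2w^2-3\mu^2$, whose derivative in $w$ is $4w(1-\lambda/\mu)$. In terms of $\mu$, the cost and its squared derivative are
\begin{equation}\label{eq:scalar}
s(\mu,\lambda)=\frac{2\mu^3}{\lambda}-3\mu^2=-\lambda^2+\Bigl(1+\frac{2\mu}{\lambda}\Bigr)(\lambda-\mu)^2,
\qquad
g(\mu,\lambda)=\frac{16\mu}{\lambda}(\lambda-\mu)^2 .
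\end{equation}
Both $s+\lambda^2$ and $g$ contain the factor $(\lambda-\mu)^2$. As long as $\mu$ stays away from zero, the excess cost is therefore at most a constant times the rate at which the gradient flow dissipates it, and so it decays exponentially. We shall obtain the matrix case by averaging~\eqref{eq:scalar} over the eigenvalues of $C$.

\section{Main Results}\label{sec:main}

\begin{informal}
The neural and lateral dynamics converge exponentially to the unique optimizers of their levels. The feedforward dynamics converge exponentially from every full-rank initial condition, and from almost every one the limit is a global minimizer. The resulting triple is an equilibrium of~\eqref{eq:network} and solves~\eqref{eq:embedded}, and its output solves the similarity matching problem.
\end{informal}

Theorems~\ref{thm:first}--\ref{thm:third} and Lemma~\ref{lem:final} make this precise. They contain the results with the same numbers in~\cite{CBR}.

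\subsection{Fast Time Scale -- Neural Activities}

\begin{thm}[First level]\label{thm:first}
Let $X$ and $W$ be arbitrary, $M\in\PD$ and $\nu=\frac4T\lambda_{\min}(M)$. Then $S(W,M,\cdot)$ is $\nu$-strongly convex, with minimizer $Y^\star=M^{-1}WX$ and minimum value
\[
S_2(W,M)=2\|W\|^2-\|M\|^2-2\tr(M^{-1}WCW^\top).
\]
The neural dynamics $\dot Y=\frac4T(WX-MY)$ are contracting with rate $\nu$.
\end{thm}

\subsection{Intermediate Time Scale -- Lateral Synapses}

\begin{thm}[Second level]\label{thm:second}
Let $W\in\mcR$. Then:
\begin{enumerate}
\item $S_2(W,\cdot)$ is $2$-strongly concave on $\PD$, with maximizer $M^\star=(WCW^\top)^{1/3}$;
\item for any $c>0$ and any locally square integrable $Y(\cdot)$, a solution of $\dot M=c(-M+\frac1TYY^\top)$ that starts in $\PD$ stays in $\PD$;
\item the lateral dynamics $\dot M=\nabla_MS_2=-2M+2M^{-1}WCW^\top M^{-1}$ are contracting on $\PD$ with rate $2$.
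\end{enumerate}
\end{thm}

\subsection{Slow Time Scale -- Feedforward Synapses}

In this subsection and in its proofs, $M$ stands for $(WCW^\top)^{1/3}$. The slow cost is
\[
S_3(W)=2\|W\|^2-3\|M\|^2,\qquad W\in\R^{m\times n}.
\]
On $\mcR$ it is smooth and equals $S_2(W,M)$. Because $\nabla_MS_2$ vanishes at this $M$, the chain rule gives $\nabla S_3=\nabla_WS_2$. The feedforward dynamics are thus
\begin{equation}\label{eq:slow}
\dot W=-\nabla S_3(W)=4(M^{-1}WC-W),\qquad W(0)=W_0\in\mcR .
\end{equation}
Put $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$, $S^\star=-\|\Lambda\|^2$ and
\[
\Wopt=\{U\Lambda V^\top \mid U\in\mathcal O_m,\ V\in\R^{n\times m},\ V^\top V=I,\ CV=V\Lambda\}.
\]

We first confine the trajectories.

\begin{lem}[Confinement]\label{lem:trap}
Let $0<a<b$ be such that the interval $(a,b)$ contains the eigenvalues of $C$ and the $m$ singular values of $W_0$. Then the solution of~\eqref{eq:slow} exists for all $t\ge0$, its singular values stay in $(a,b)$, and $M(t)\succ aI$.
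\end{lem}

Next we transfer the scalar estimate to matrices. Let $\Gamma$ be the finite set of numbers $-(\ell_1^2+\dots+\ell_m^2)$, where each $\ell_i$ is an eigenvalue of $C$ and repetitions are allowed.

\begin{lem}[Gradient inequality]\label{lem:gradient}
For each $a>0$ there is $K>0$ such that
\[
\dist\bigl(S_3(W),\Gamma\bigr)\le K\|\nabla S_3(W)\|^2\qquad\text{whenever }M\succeq aI .
\]
\end{lem}

The last lemma describes the possible limits.

\begin{lem}[Stationary points]\label{lem:stationary}
Every point of $\Wopt$ is stationary for $S_3$ and has cost $S^\star$. Every other stationary point in $\mcR$ has larger cost and is a strict saddle.
\end{lem}

\begin{thm}[Third level]\label{thm:third}
For every input $X$ with $C\succ0$:
\begin{enumerate}
\item for every $W_0\in\mcR$, the solution of~\eqref{eq:slow} stays in $\mcR$ and converges exponentially to a stationary point in $\mcR$;
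\item the set of global minimizers of $S_3$ on $\R^{m\times n}$ is $\Wopt$;
\item for almost every $W_0\in\mcR$, the limit is a global minimizer $W^\star=U\Lambda V^\top\in\Wopt$.
\end{enumerate}
\end{thm}

Lemma~\ref{lem:trap} proves Conjecture~1 of~\cite{CBR}. Lemma~\ref{lem:stationary} and part~(ii) prove Conjecture~2. Part~(ii) also gives~\cite[Theorem~4]{CBR}, which was derived there from a third conjecture.

\begin{remark}
The columns of $V$ are $m$ leading eigenvectors of $C$; this matrix is written $V_C^m$ in~\cite{CBR}. If $m=n$ or $\lambda_m>\lambda_{m+1}$, two choices of $V$ differ by an orthogonal factor that commutes with $\Lambda$ and can be absorbed in $U$, so $V$ may be fixed in advance. If $\lambda_m=\lambda_{m+1}$, all choices must be allowed. For example, when $C=I$ the flow preserves the row space of $W_0$.
\end{remark}

\subsection{Optimality of the Output}

\begin{lem}\label{lem:final}
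Let $W^\star=U\Lambda V^\top\in\Wopt$. The corresponding optimizers of the faster levels are $M^\star=U\Lambda U^\top$ and $Y^\star=UV^\top X$, the projection of the data onto a principal subspace. The triple $(W^\star,M^\star,Y^\star)$ is an equilibrium of~\eqref{eq:network} and solves~\eqref{eq:embedded}, and $Y^\star$ minimizes $\SM$.
\end{lem}

\section{Conclusion}\label{sec:conclusion}

We gave an elementary and unconditional proof of the convergence result of Centorrino, Bullo and Russo. In the eigenbases of the lateral weights and of the input covariance, the slow cost becomes a weighted sum of scalar costs, and the factorization~\eqref{eq:scalar} then gives exponential convergence. It would be interesting to know whether the same reduction helps with the coupled network at fixed time-scale ratios, where a conjecture is formulated in~\cite[Section~7]{LL}, or with the online algorithm.

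\appendix
\section{Proofs of the Results in Sections~\ref{sec:prelim} and~\ref{sec:main}}\label{apx:proofs}

\subsection{Proof of Theorem~\ref{thm:first}}

Completing the square in $Y$ gives
\[
S(W,M,Y)=S_2(W,M)+\tfrac2T\|M^{1/2}(Y-M^{-1}WX)\|^2,
\]
which proves the claims about the cost. The difference $Z$ of two solutions obeys $\dot Z=-\frac4TMZ$, so $\|Z(t)\|\le\e^{-\nu t}\|Z(0)\|$. \qed

\subsection{Proof of Theorem~\ref{thm:second}}

(i) The function $S_2+\|M\|^2=\min_Y(S+\|M\|^2)$ is a minimum of affine functions of $M$, hence concave. The gradient $-2M+2M^{-1}WCW^\top M^{-1}$ of $S_2$ vanishes exactly when $M^3=WCW^\top$.

(ii) As in~\cite{CBR}, we use variation of constants:
\[
M(t)=\e^{-ct}M(0)+\frac cT\int_0^t\e^{-c(t-\tau)}Y(\tau)Y(\tau)^\top d\tau .
\]
This matrix is symmetric and satisfies $M(t)\succeq\e^{-ct}M(0)\succ0$.

(iii) By strong concavity, two solutions satisfy $\frac{d}{dt}\|M-M'\|^2\le-4\|M-M'\|^2$ while they exist. Taking $M'=M^\star$ shows that $M(t)$ is bounded. The formula in~(ii), with $c=2$ and $Y=M^{-1}WX$, gives $M(t)\succeq\e^{-2t}M(0)$. Hence solutions exist in $\PD$ for all $t\ge0$. \qed

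\subsection{Proof of Lemma~\ref{lem:trap}}\label{apx:trap}

Since $aI\prec C\prec bI$ and $M^3=WCW^\top$, we have
\begin{equation}\label{eq:sandwich}
a^2I\preceq WW^\top\preceq b^2I
\quad\Longrightarrow\quad a^3I\prec M^3\prec b^3I
\quad\Longrightarrow\quad aI\prec M\prec bI .
\end{equation}
By~\eqref{eq:slow}, $\dot WW^\top=4(M^2-WW^\top)$. So for a fixed unit vector $u$, the function $h=u^\top WW^\top u$ obeys
\[
\dot h=8\,(u^\top M^2u-h).
\]
Suppose that there is a first time $t_1>0$ at which a singular value equals $a$ or $b$, and let $u$ be a corresponding left singular vector. Then $h(t)\in(a^2,b^2)$ for $t<t_1$, and $h(t_1)$ is $a^2$ or $b^2$. By~\eqref{eq:sandwich}, $\dot h(t_1)>0$ in the first case and $\dot h(t_1)<0$ in the second. Both are impossible. Thus the solution stays in a compact subset of $\mcR$ and exists for all $t\ge0$, and~\eqref{eq:sandwich} gives $M(t)\succ aI$. \qed

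\subsection{Proof of Lemma~\ref{lem:gradient}}

Take orthonormal eigenbases $Mu_i=\mu_iu_i$ and $Cv_j=\lambda_jv_j$, and set
\[
w_{ij}=u_i^\top Wv_j,\qquad p_{ij}=\lambda_jw_{ij}^2/\mu_i^3\ge0 .
\]
Since $\mu_i^3=u_i^\top WCW^\top u_i=\sum_j\lambda_jw_{ij}^2$, we have $\sum_jp_{ij}=1$ for each $i$. In these bases $\nabla S_3$ has entries $4w_{ij}(1-\lambda_j/\mu_i)$. Substituting $w_{ij}^2=p_{ij}\mu_i^3/\lambda_j$ gives, with $s$ and $g$ from~\eqref{eq:scalar},
\begin{equation}\label{eq:average}
S_3(W)=\sum_{i,j}p_{ij}\,s(\mu_i,\lambda_j),\qquad
\|\nabla S_3(W)\|^2=\sum_{i,j}p_{ij}\,g(\mu_i,\lambda_j).
\end{equation}
The spectrum of $C$ is finite, so there is $\kappa\ge0$ with $|\lambda_k^2-\lambda_j^2|\le\kappa(\lambda_k-\lambda_j)^2$ for all $j,k$. Let $\ell_i$ be an eigenvalue of $C$ nearest to $\mu_i$. Then $|\ell_i-\lambda_j|\le2|\lambda_j-\mu_i|$ for all $j$, and~\eqref{eq:scalar} yields
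\[
|s(\mu_i,\lambda_j)+\ell_i^2|
\le\Bigl(4\kappa+1+\frac{2\mu_i}{\lambda_j}\Bigr)(\lambda_j-\mu_i)^2
\le K\,g(\mu_i,\lambda_j),
\qquad K=\frac{(4\kappa+1)\lambda_1}{16a}+\frac18 ,
\]
where the last step uses $\mu_i\ge a$. Multiply by $p_{ij}$ and sum. By~\eqref{eq:average}, $|S_3(W)+\sum_i\ell_i^2|\le K\|\nabla S_3(W)\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:stationary}}

A point $W\in\mcR$ is stationary exactly when $WC=MW$. If $W=U\Lambda V^\top\in\Wopt$, then $M=U\Lambda U^\top$, so this equation holds and $S_3(W)=-\|\Lambda\|^2=S^\star$.

Now let $W\notin\Wopt$ be stationary. Multiplying $WC=MW$ on the right by $W^\top$ gives $WW^\top=M^2$. Write $M=UDU^\top$ with $U\in\mathcal O_m$ and $D=\diag(\mu_1,\dots,\mu_m)$ in decreasing order, and put $V=W^\top UD^{-1}$. Then
\[
W=UDV^\top,\qquad V^\top V=I,\qquad CV=VD .
\]
So the $\mu_i$ are $m$ of the eigenvalues of $C$, counted with multiplicity, and $D\ne\Lambda$. It follows that $S_3(W)=-\|D\|^2>S^\star$, and that $C$ has a unit eigenvector $v$, orthogonal to the columns of $V$, with eigenvalue $\lambda>\mu_m$.

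Let $u$ be the last column of $U$ and $Z=uv^\top$. Since $WCZ^\top=\lambda Wvu^\top=0$, the derivative of $WCW^\top$ in the direction $Z$ vanishes, and hence so does that of $M^{-1}$. Therefore
\[
\nabla^2S_3(W)\,Z=4(Z-M^{-1}ZC)=4(1-\lambda/\mu_m)\,Z ,
\]
and this eigenvalue is negative. \qed

\subsection{Proof of Theorem~\ref{thm:third}}

(i) Choose $a,b$ as in Lemma~\ref{lem:trap}, so that $W(t)$ stays in a compact subset of $\mcR$ and $M(t)\succ aI$. The function $E(t)=S_3(W(t))$ is bounded, and Lemma~\ref{lem:gradient} gives
\[
\dot E=-\|\dot W\|^2\le-\dist(E,\Gamma)/K .
\]
Hence $E$ decreases to a limit $E_\infty$. This limit lies in $\Gamma$, for otherwise $\dot E$ would eventually stay below a negative constant. As $\Gamma$ is finite, $\dist(E,\Gamma)=E-E_\infty$ for large $t$, and so $E(t)-E_\infty=O(\e^{-t/K})$. By the Cauchy--Schwarz inequality,
\[
\int_t^{t+1}\|\dot W\|\,d\tau\le\bigl(E(t)-E_\infty\bigr)^{1/2}=O(\e^{-t/(2K)}).
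\]
Summing over $t,t+1,\dots$ shows that $W(t)$ converges exponentially to a point of $\mcR$. Being the limit of a trajectory, this point is stationary.

(ii) By~(i) and Lemma~\ref{lem:stationary}, $S_3(W_0)\ge E_\infty\ge S^\star$ for every $W_0\in\mcR$. Equality holds on $\Wopt$, and nowhere else in $\mcR$, because a minimizer in $\mcR$ is stationary. If $W$ has rank $r<m$, left multiplication by a suitable orthogonal matrix preserves $S_3$ and leaves only $r$ nonzero rows. The bound just proved, with $r$ in place of $m$ (trivial for $r=0$), gives $S_3(W)\ge-\sum_{i\le r}\lambda_i^2>S^\star$.

(iii) By Lemma~\ref{lem:stationary}, a limit outside $\Wopt$ is a strict saddle. By Lemma~\ref{lem:saddle} with $\Omega=\mcR$, this occurs only for a null set of initial conditions. \qed

\subsection{Proof of Lemma~\ref{lem:saddle}}\label{apx:saddle}

Let $p$ be a strict saddle, $J=-\nabla^2f(p)$, and $\alpha$ the smallest positive eigenvalue of $J$. Split vectors orthogonally as $z=z_++z_-$, according to the positive and the nonpositive eigenvalues of $J$. Choose a closed ball $B\subset\Omega$ centered at $p$ on which $\nabla^2f$ is within $\alpha/2$ of $\nabla^2f(p)$ in operator norm. Let $N$ be the closed set of points whose forward trajectories stay in $B$.

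The difference $z$ of two trajectories starting in $N$ satisfies $\dot z=Jz+r$ with $\|r\|\le\frac\alpha2\|z\|$. Hence $q=\|z_+\|^2-\|z_-\|^2$ obeys
\[
\dot q=2\langle z_+-z_-,\,Jz+r\rangle\ge2\alpha\|z_+\|^2-\alpha\|z\|^2=\alpha q .
\]
Thus $q(t)\ge\e^{\alpha t}q(0)$, and since $q$ is bounded, $q(0)\le0$. So $N$ has at most one point on each line parallel to a fixed eigenvector of $J$ with eigenvalue $\alpha$. By Fubini's theorem, $N$ is null.

As $\R^d$ has a countable base, the interiors of countably many such balls $B_i$ cover all strict saddles. A trajectory that converges to a strict saddle stays in some $B_i$ from some integer time $k$ on. It therefore starts in $\varphi_k^{-1}(N_i)$, where $\varphi_k$ is the time-$k$ map of the flow. These countably many sets are null, because $\varphi_k$ is a diffeomorphism onto its image. \qed

\subsection{Proof of Lemma~\ref{lem:final}}

Substitution gives the formulas for $M^\star$ and $Y^\star$, as well as
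\begin{equation}\label{eq:equilibrium}
M^\star Y^\star=W^\star X,\qquad
\tfrac1TY^\star(Y^\star)^\top=M^\star,\qquad
\tfrac1TY^\star X^\top=W^\star .
\end{equation}
So the triple is an equilibrium of~\eqref{eq:network}. For $W$ of any rank, evaluate $S_2(W,\cdot)$ at $(WCW^\top)^{1/3}+\delta I$ and let $\delta\downarrow0$. This gives $\sup_MS_2(W,M)\ge S_3(W)\ge S^\star$. Both inequalities are equalities at $W^\star$, so the triple solves~\eqref{eq:embedded}, with value $S^\star$.

Finally, given any $Y$, take $W=YX^\top/T$. By~\eqref{eq:squares},
\[
S^\star\le\sup_MS_2(W,M)\le\sup_MS(W,M,Y)\le\SM(Y)-\|C\|^2 .
\]
By~\eqref{eq:squares} and~\eqref{eq:equilibrium}, $S^\star=S(W^\star,M^\star,Y^\star)=\SM(Y^\star)-\|C\|^2$. Hence $Y^\star$ minimizes $\SM$. \qed

\end{document}
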